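# Strong convergence of two self-adaptive extragradient schemes to the Tikhonov–Morozov solution of symmetric linear problems with applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two anchored subgradient extragradient schemes of Pakkaranang, ur Rehman and Kumam were designed to find the minimum-norm solution of an equilibrium problem. We show that their step size rule and their anchor can instead combine into Tikhonov regularization with Morozov's discrepancy principle, at a level $\rho$ fixed by the parameters. Let $A$ be bounded, self-adjoint and positive semidefinite on a Hilbert space, and let $\operatorname{dist}(b,\operatorname{ran}A)<\rho$. Suppose that the step ratio $\mu$ is below an explicit bound, the anchor weights are non-increasing and the relaxation parameters converge. Then every non-terminating run for $Ax=b$ converges strongly to the minimizer of $\frac12\langle Ax,x\rangle-\langle b,x\rangle+\rho\|x\|$. Neither the restriction on $\mu$ nor the monotonicity of the weights can be dropped. We also obtain a conditional result for smooth convex potentials, identify the possible interior limits for smooth bifunctions when $\mu$ is small enough, and give an application to ill-posed equations.

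**Keywords:** equilibrium problem, subgradient extragradient method, self-adaptive step size, strong convergence, discrepancy principle

**MSC 2020:** 47J25, 47H05, 47A52, 65J20

## 1 Introduction

Let $\mathcal K$ be a non-empty closed convex subset of a real Hilbert space $\mathcal E$, and let $f:\mathcal E\times\mathcal E\to\mathbb R$ vanish on the diagonal. The *equilibrium problem* [1] reads:
$$\text{find } x\in\mathcal K \text{ with } f(x,y)\ge0\ \text{ for all } y\in\mathcal K. \tag{EP}$$
For $\mathcal K=\mathcal E$ and $f(x,y)=\langle G(x),y-x\rangle$, it is the equation $G(x)=0$.

Korpelevich's extragradient method [2] was extended to (EP) by Tran et al. [3]. Censor et al. [4] replaced the feasible set in its second step by a half-space. Wang et al. [5] obtained strong convergence by adding a vanishing pull towards the origin, that is, an anchor in the sense of Halpern [6]. Pakkaranang, ur Rehman and Kumam [7] combined these devices with a non-monotone step size rule, of a type that to our knowledge goes back to Dadashi et al. [8].

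Theorems 3.3 and 4.3 of [7] assert convergence to a solution. However, the estimate leading to (3.15) there replaces the step size by its upper bound in a term that requires a lower bound. If the step sizes become as small as the anchor weights, the anchor is no longer negligible. This raises the following question.

> *When an adaptive step size competes with a vanishing anchor, do the iterates still converge, and which point do they select?*

We answer it for symmetric linear problems. The rule contains a step ratio $\mu$ and an additive constant $\varepsilon$, with $\varepsilon=1$ in [7]. Put
$$\rho=\sqrt{\frac{\varepsilon}{\mu(1-\mu)}}. \tag{1.1}$$
Let $\mathcal K=\mathcal E$ and $G(x)=Ax-b$, where $A=A^*\ge0$ and $\operatorname{dist}(b,\operatorname{ran}A)<\rho<\|b\|$. Suppose that $\mu$ is small, the anchor weights are non-increasing and the relaxation parameters converge. Theorem 4.2 shows that every infinite run converges strongly to the solution $x$ of the system
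$$x+\lambda(Ax-b)=0,\qquad \|Ax-b\|=\rho,\qquad\lambda>0. \tag{1.2}$$
This is the regularized solution chosen by Morozov's discrepancy principle [9,10]. It does not depend on the starting point or on the anchor weights. No spectral gap, compactness or solvability is assumed.

The link between anchoring and Tikhonov regularization with a *vanishing* parameter is known; see [11]. In iterative regularization, including the anchored Landweber method [12], the discrepancy principle is normally an external stopping rule. Systems like (1.2) have been solved by bisection [13], by duality [14], and by Newton methods that update the solution and the parameter together [15,16]. Here the algorithm has no variable $\lambda$, solves no linear system and uses no discrepancy test, and its anchor weight tends to zero. A non-zero amount of regularization nevertheless survives in the limit.

The proof treats the spectral components of the residual as a continuum of resources and the step size as their consumer. Logarithmic Lyapunov functions for such systems are classical in population dynamics [17]. The new ingredient is a correction of such a function by an integral along the gradient flow (Lemma 4.3).

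Section 2 collects the tools. Section 3 states the algorithms and identifies their possible interior limits. Section 4 proves the convergence theorems. Section 5 treats ill-posed equations, and Section 6 gives examples, two of which show that hypotheses of Theorem 4.2 cannot be removed.

## 2 Preliminaries

The letters $c,C$ denote positive constants that do not depend on $n$.

**Definition 2.1.** A point $x$ is a *discrepancy point* of $G:\mathcal E\to\mathcal E$ if either $x=0$ and $\|G(0)\|\le\rho$, or $\|G(x)\|=\rho$ and $x=-\lambda G(x)$ for some $\lambda\ge0$.

Equivalently, $0\in G(x)+\rho\,\partial\|\cdot\|(x)$. If $G=\nabla\varphi$ with $\varphi$ convex, the discrepancy points are the minimizers of $\varphi+\rho\|\cdot\|$.

Let $G(x)=Ax-b$ with $A=A^*\ge0$ and $\operatorname{dist}(b,\operatorname{ran}A)<\rho$. The equation $x=-\lambda G(x)$ has exactly one solution, and it satisfies $G(x)=-(I+\lambda A)^{-1}b$. If $\|b\|\ge\rho$, the norm of this vector decreases strictly and continuously from $\|b\|$ to $\operatorname{dist}(b,\operatorname{ran}A)$ as $\lambda$ runs through $[0,\infty)$. Hence there is exactly one discrepancy point. If $\|b\|<\rho$, the only one is $0$.

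**Lemma 2.2.** [18, Theorem 18.15] *If $\varphi:\mathcal E\to\mathbb R$ is convex and $\nabla\varphi$ is $L$-Lipschitz, then*
$$\tfrac1{2L}\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle\le\tfrac L2\|x-y\|^2$$
*and $\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle\ge\frac1L\|\nabla\varphi(x)-\nabla\varphi(y)\|^2$.*

In particular, if $g=\nabla\varphi(x)$, $h=\nabla\varphi(x-\zeta g)$ and $0<\zeta L\le1$, then
$$\langle g,h\rangle\ge\|h\|^2,\qquad(1-\zeta L)\|g\|\le\|h\|\le\|g\|. \tag{2.1}$$

In the next two lemmas, $a_n\in(0,1)$ and $\sum a_n=\infty$. The second is a variant of a standard recursion lemma; compare [19].

**Lemma 2.3.** *Let $x_{n+1}=(1-a_n)(x_n-s_nv_n)$ with $s_n\ge0$.*

(i) *If $\{v_n\}$ is bounded and $\sum s_n<\infty$, then $x_n\to0$.*

(ii) *If $v_n\to v$, there are $\Lambda_n\ge0$ with $\|x_n+\Lambda_nv\|=o(1+\Lambda_n)$.*

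**Proof.** (i) For $n>N$ we have $\|x_n\|\le\|x_N\|\prod_{k=N}^{n-1}(1-a_k)+C\sum_{k\ge N}s_k$.

(ii) Put $\Lambda_1=0$ and $\Lambda_{n+1}=(1-a_n)(\Lambda_n+s_n)$. For any $\eta>0$, the numbers $d_n=\|x_n+\Lambda_nv\|-\eta\Lambda_n$ satisfy $d_{n+1}\le(1-a_n)d_n$ for large $n$. Hence $\limsup d_n\le0$. ∎

**Lemma 2.4.** *Let $W_n,Z_n,\zeta_n\ge0$, with $\{Z_n\}$ bounded. If*
$$W_{n+1}\le W_n-ca_n\min\{W_{n+1},1\}+o(a_n+\zeta_n),\qquad Z_{n+1}\le Z_n-c\zeta_n+Ca_n,$$
*then $W_n\to0$.*

**Proof.** Let $C'=C+1+c\sup Z_n$, $0<\eta<c/(2C')$ and $Y_n=W_n+\eta Z_n$. For large $n$,
$$Y_{n+1}\le Y_n-a_n\big(c\min\{Y_{n+1},1\}-C'\eta\big).$$
Thus $Y_{n+1}>2C'\eta/c$ implies $Y_{n+1}\le Y_n-C'\eta a_n$. So $Y_n$ eventually enters $[0,2C'\eta/c]$ and stays there. Let $\eta\to0$. ∎

Throughout, the bifunction satisfies the following conditions.

- **(F1)** $f(x,x)=0$, and $f(x,\cdot)$ is convex and differentiable, for every $x\in\mathcal E$.
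- **(F2)** The gradient $\nabla_2f(x,y)$ is $L$-Lipschitz in $x$ and $\ell$-Lipschitz in $y$, where $L>0$ and $\ell\ge0$.

We write $G(x)=\nabla_2f(x,x)$. Integration from $y$ to $z$ gives the Lipschitz-type condition with $c_1=c_2=L/2$:
$$f(x,z)\le f(x,y)+f(y,z)+\tfrac L2\|x-y\|^2+\tfrac L2\|y-z\|^2. \tag{2.2}$$

## 3 The two self-adaptive methods and their limit analysis

We state both methods of [7] together.

**Algorithms 1 and 2**

**Initialization:** Take $x_1\in\mathcal E$ (in $\mathcal K$ for Algorithm 1), $\zeta_1,\varepsilon>0$ and $0<\mu<\sigma<\min\{1,1/L\}$. Take $\alpha_n,\delta_n\in(0,1)$ with $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf\delta_n>0$. In Algorithm 1, $\beta_n=1$. In Algorithm 2, $\beta_n\in(0,1)$ and $\liminf\beta_n(1-\beta_n)>0$.

**Step 1:** With $w_n=P_{\mathcal K}(x_n)$, let
$$y_n=\arg\min_{y\in\mathcal K}\{\zeta_nf(w_n,y)+\tfrac12\|w_n-y\|^2\}.$$
Stop if $y_n=x_n$.

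**Step 2:** With $\omega_n=\nabla_2f(w_n,y_n)$ and $\mathcal E_n=\{z:\langle w_n-\zeta_n\omega_n-y_n,z-y_n\rangle\le0\}$, let
$$z_n=\arg\min_{y\in\mathcal E_n}\{\mu\zeta_nf(y_n,y)+\tfrac12\|w_n-y\|^2\}.$$

**Step 3:** Form $\alpha_n(1-\delta_n)x_n+(1-\alpha_n)[\beta_nz_n+(1-\beta_n)x_n]$. This point is $x_{n+1}$ in Algorithm 2. Its projection onto $\mathcal K$ is $x_{n+1}$ in Algorithm 1.

**Step 4:** Form
$$Q_n=\frac{\mu f(y_n,z_n)}{f(w_n,z_n)-f(w_n,y_n)-\frac L2\|w_n-y_n\|^2-\frac L2\|z_n-y_n\|^2+\varepsilon}.$$
Set $\zeta_{n+1}=\min\{\sigma,Q_n\}$ if $Q_n$ is defined and positive, and $\zeta_{n+1}=\sigma$ otherwise.

A run that stops has found an exact solution, so we consider only infinite runs. We write
$$a_n=\alpha_n\delta_n,\qquad s_n=\frac{(1-\alpha_n)\beta_n}{1-a_n}\,\mu\zeta_n\le\mu\zeta_n,\qquad g_n=G(x_n),\qquad h_n=G(y_n),$$
and call $a_n$ the *anchor weight*. Within a single iteration, the index $n$ is often omitted.

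**Theorem 3.1.** *Assume that $2\mu+\mu^2\sigma\ell\le1$, or that $f(x,y)=\langle\nabla\varphi(x),y-x\rangle$ with $\varphi$ convex. If $\{x_n\}$ converges strongly to $\bar x\in\operatorname{int}\mathcal K$, then $\zeta_n\to0$ and $\bar x$ is a discrepancy point of $G$.*

**Proof.** For large $n$ the projections $P_{\mathcal K}$ are inactive. Hence $w_n=x_n$ and
$$x_{n+1}=(1-a_n)x_n+(1-\alpha_n)\beta_n(z_n-x_n),$$
so $z_n-x_n\to0$. Since $y\in\mathcal E_n$, the optimality of $z$ gives $\mu\zeta f(y,z)\le\|x-z\|\|y-z\|$. Since $z\in\mathcal E_n$, convexity gives $\zeta[f(x,z)-f(x,y)]\ge\langle x-y,z-y\rangle$. With (2.2), this yields
$$(1-\sigma L)(\|x-y\|^2+\|z-y\|^2)-\|x-z\|^2\le2\zeta f(y,z)\le\tfrac2\mu\|x-z\|\|y-z\|.$$
Thus $y_n\to\bar x$. For large $n$ we therefore have $y=x-\zeta\omega$, $\mathcal E_n=\mathcal E$ and $z=x-\mu\zeta v$, where $v=\nabla_2f(y,z)$. In particular,
$$x_{n+1}=(1-a_n)(x_n-s_nv_n),\qquad v_n\to G(\bar x). \tag{3.1}$$

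Next we show that $f(y,z)>0$. We have $\omega\ne0$ and $\|h-\omega\|\le\zeta L\|\omega\|<\|\omega\|$, so $\langle h,\omega\rangle>\frac12\|h\|^2$. Under the first assumption, Lemma 2.2 for $f(y,\cdot)$ gives
$$\frac{f(y,z)}\zeta\ge\langle h,\omega\rangle-\mu\|h\|^2-\mu\|h\|\|v-h\|+\frac{\|v-h\|^2}{2\ell\zeta}>\frac{1-2\mu-\mu^2\sigma\ell}{2}\|h\|^2\ge0.$$
If $\ell=0$, then $v=h$ and the terms containing $v-h$ are absent. Under the second assumption, (2.1) gives $f(y,z)\ge\zeta(1-\mu)\|h\|^2>0$.

The numerator of $Q_n$ is thus positive and tends to $0$, while its denominator tends to $\varepsilon$. Hence $\zeta_{n+1}=Q_n$ for large $n$, and $\zeta_n\to0$.

Monotonicity of $\nabla_2f$ in its second variable gives $\|\omega\|\le\|g\|$ and $\|v\|\le\|\nabla_2f(y,x)\|\le2\|g\|$. So $\nabla_2f=g+O(\zeta\|g\|)$ at all pairs of points of the triangle $xyz$. Since $z-y=\zeta(\omega-\mu v)$, we get $f(y,z)=(1-\mu+O(\zeta))\zeta\|g\|^2$. By (1.1),
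$$\zeta_{n+1}/\zeta_n\to\|G(\bar x)\|^2/\rho^2. \tag{3.2}$$

As $\zeta_n\to0$, this forces $\|G(\bar x)\|\le\rho$. If the inequality is strict, then $\sum s_n<\infty$, and $\bar x=0$ by (3.1) and Lemma 2.3(i). If equality holds, the numbers $\Lambda_n$ of Lemma 2.3(ii) are bounded, and $\bar x=-\lambda G(\bar x)$ for any of their cluster values $\lambda$. ∎

## 4 Potential problems and their convergence analysis

Theorem 3.1 does not say that a limit exists. In this section we prove that it does, under the following conditions.

- **(G1)** $\mathcal K=\mathcal E$ and $f(x,y)=\langle G(x),y-x\rangle$, where $G=\nabla\varphi$ is $L$-Lipschitz and $\varphi$ is convex.
- **(G2)** $\mu\le\frac15(1-\sigma L)\min\{1,1/L\}$.
- **(G3)** $\{a_n\}$ is non-increasing and $\beta_n\to\beta>0$.

Then $y_n=x_n-\zeta_ng_n$ and
$$x_{n+1}=(1-a_n)(x_n-s_nh_n),\qquad s_n=(\beta+o(1))\mu\zeta_n. \tag{4.1}$$
Put
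$$\tau_n=L\zeta_n,\qquad q_n=\frac{\|g_n\|}{\rho},\qquad R_n=\frac{\langle h_n,g_n-\mu h_n\rangle}{(1-\mu)\rho^2}.$$

**Lemma 4.1.** *Under (G1) and (G2), for $n\ge3$ we have $\tau_n\le\frac14$ and*
$$\zeta_{n+1}\le\frac{\zeta_nR_n}{1+3.4\,\tau_nq_n^2}\le\frac{\zeta_nq_n^2}{1+3.4\,\tau_nq_n^2}. \tag{4.2}$$
*If $\{q_n\}$ is bounded and bounded away from zero, then also*
$$\log(\zeta_{n+1}/\zeta_n)=2\log q_n+O(\zeta_n). \tag{4.3}$$

**Proof.** Substitution gives $Q_n=\zeta R/(1+\zeta S/\mu)$, where
$$S=\frac{\langle g,g-\mu h\rangle-\frac\tau2(\|g\|^2+\|g-\mu h\|^2)}{(1-\mu)\rho^2}.$$
For $n\ge2$, (2.1) and $\mu\le\frac15$ imply $\|g-\mu h\|\le\|g\|$ and
$$(1-\tau)^2q^2\le R\le q^2,\qquad\Big(1-\frac\tau{1-\mu}\Big)q^2\le S\le2q^2.$$
By (G2), $S\ge\frac45(1-\sigma L)q^2$. Hence $0<Q_n\le\mu R/S\le1/(4L)$.

For $n\ge3$ it follows that $S\ge\frac{11}{16}q^2$. Since $\zeta/\mu\ge5\tau$, we obtain (4.2).

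The same bounds give (4.3) when $\zeta_{n+1}=Q_n$. Otherwise $\zeta_n\ge\sigma/q_n^2\ge c$, and (4.3) is trivial. ∎

From now on we discard the first two iterations and renumber. The main result is the following.

**Theorem 4.2.** *Let $G(x)=Ax-b$, where $A$ is self-adjoint, $0\le A\le LI$ and $\operatorname{dist}(b,\operatorname{ran}A)<\rho$. Assume (G1)–(G3). Then, for any $x_1$ and $\zeta_1$, an infinite run of Algorithm 1 or 2 converges strongly to the unique discrepancy point $x^*$ of $G$.*

We first pass to spectral variables. By (4.1),
$$g_{n+1}=(1-a_n)m_n(A)g_n-a_nb,\qquad m_n(t)=1-s_nt(1-\zeta_nt). \tag{4.4}$$
Since $s_n\le\zeta_n$, for $t\in[0,L]$ we have
$$e^{-s_nt}\le m_n(t)\le1-(1-\tau_n)s_nt\le e^{-(1-\tau_n)s_nt}. \tag{4.5}$$

If $\|b\|<\rho$, then (4.4) gives $\limsup q_n<1$. So $\sum\zeta_n<\infty$ by (4.2), and $x_n\to0=x^*$ by Lemma 2.3(i). We may therefore assume that $\|b\|\ge\rho$.

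Write $g^*=G(x^*)$ and $x^*=-\lambda g^*$, so that $\|g^*\|=\rho$ and $(I+\lambda A)g^*=-b$. Let $\nu$ be the spectral measure of $A$ for the unit vector $g^*/\rho$. It is a probability measure on $[0,L]$, and
$$\nu(\{0\})=\operatorname{dist}(b,\operatorname{ran}A)^2/\rho^2<1.$$
Norms of functions of $t$ are taken in $L^2(\nu)$.

Let $\mathcal P$ be the set of smooth functions $p$ on $[0,L]$ with $p(0)=1$ and $0<p(t)\le1+\lambda t$. Put $M=1+\lambda L$, and fix $\Theta>0$ with $\|(1+\lambda t)e^{-\Theta t}\|\le1$. Define
$$\psi(y)=\frac{y^2-1}2-\log y,\qquad\kappa(y)=\begin{cases}0,&y\le1,\\(1-1/y)^2,&y\ge1,\end{cases}$$
$$F(y)=\int_0^y2u\kappa(u)\,du,\qquad H(y)=y^2(1-\kappa(y)).$$
Thus $H(y)=y^2$ for $y\le1$ and $H(y)=2y-1$ for $y\ge1$. For $p\in\mathcal P$, put $N(\theta)=\|e^{-\theta t}p\|$ and
$$\Phi(p)=\int\frac{\psi(p(t))}t\,d\nu(t),\qquad J(p)=\int_0^\Theta F(N(\theta))\,d\theta,\qquad\Psi=\Phi-J.$$
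Quotients by $t$ are extended continuously to $t=0$.

The functional $\Phi$ is convex, and $\|p-1\|^2\le2L\Phi(p)$ because $\psi''\ge1$. The functional $J$ has a Lipschitz gradient on $L^2(\nu)$, because $\kappa(y)$ and $y\kappa'(y)$ are bounded. The directional derivatives are
$$\Phi'(p)[v]=\int\Big(p-\frac1p\Big)\frac vt\,d\nu,\qquad J'(p)[v]=\int_0^\Theta2\kappa(N(\theta))\int pv\,e^{-2\theta t}\,d\nu\,d\theta.$$

**Lemma 4.3.** *Let $p\in\mathcal P$.*

(i) $(1-\kappa(M))\Phi(p)\le\Psi(p)\le\Phi(p)$.

(ii) $\Psi'(p)[1+\lambda t-p]\le2\lambda\log\|p\|-\Phi(p)/(1+M)$.

(iii) $\Psi(m_np)-\Psi(p)\le s_n[1-(1-1.4\,\tau_n)H(\|p\|)]$.

**Proof.** (i) We have $\frac d{d\theta}\Phi(e^{-\theta t}p)=1-N(\theta)^2$, and $N$ is non-increasing. Hence $\int_0^\Theta(N^2-1)_+\,d\theta\le\Phi(p)$. Now use $0\le F(N)\le\kappa(M)(N^2-1)_+$.

(ii) We treat the directions $p-1$ and $t$ separately. Let $E(\theta)=\|(p-1)e^{-\theta t}\|$. Then $N\kappa(N)\le(N-1)_+\le E$. By the Cauchy–Schwarz inequality,
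$$J'(p)[p-1]\le\int_0^\Theta2\kappa(N)NE\,d\theta\le\int_0^\infty2E^2\,d\theta=\int\frac{(p-1)^2}t\,d\nu.$$
Since $\psi(p)\le\psi'(p)(p-1)=(p-1)^2(1+1/p)$, it follows that
$$\Psi'(p)[p-1]\ge\int\frac{(p-1)^2}{pt}\,d\nu\ge\frac{\Phi(p)}{1+M}. \tag{4.6}$$

Next let $B(\theta)=\int pe^{-2\theta t}d\nu$ and $B_0=B(0)$. Then $B'\le0$, $B\le N$ and $B(\Theta)\le1$. As $\kappa$ is non-decreasing,
$$J'(p)[t]=\int_0^\Theta\kappa(N)(-B')\,d\theta\ge\int_0^\Theta\kappa(B)(-B')\,d\theta=\int_0^{B_0}\kappa(y)\,dy=\Big(B_0-\frac1{B_0}-2\log B_0\Big)_+.$$
Jensen's inequality gives $\Phi'(p)[t]\le B_0-1/B_0$. Hence $\Psi'(p)[t]\le2\log B_0\le2\log\|p\|$. With (4.6), this proves (ii).

(iii) By (4.5), $m_n=e^{-t\,l(t)}$ with $(1-\tau)s\le l\le s$. Put $p_\xi=m_n^\xi p\in\mathcal P$ for $0\le\xi\le1$. Since $\int_0^\Theta2te^{-2\theta t}d\theta\le1$,
$$\frac d{d\xi}\Psi(p_\xi)\le\int l\,d\nu-\big(1-\kappa(\|p_\xi\|)\big)\int l\,p_\xi^2\,d\nu\le s-(1-\tau)sH(\|p_\xi\|).$$
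The function $H$ increases, $H(y)/y^2$ does not increase, and $\|p_\xi\|\ge e^{-sL}\|p\|$. So $H(\|p_\xi\|)\ge e^{-2sL}H(\|p\|)$. Finally, $sL\le\tau/5$ gives $(1-\tau)e^{-2sL}\ge1-1.4\,\tau$. ∎

**Lemma 4.4.** *For $q>0$ and $0\le\tau\le\frac14$,*
$$1-(1-1.4\,\tau)H(q)+\frac{\tau q}4+\frac q{1+3.4\,\tau q^2}-\frac1q\le0.$$

**Proof.** The left side is convex in $\tau$, so it suffices to check the endpoints. At $\tau=0$ it equals $(1-q^2)(1-1/q)$ for $q\le1$ and $2-q-1/q$ for $q\ge1$. Both are non-positive.

At $\tau=\frac14$, we have $q/(1+0.85q^2)<0.55$. It remains to show that $0.65H(q)+1/q-q/16\ge1.55$. For $q\le1$, the arithmetic–geometric mean inequality gives $0.65q^2+1/q\ge3(0.1625)^{1/3}>1.63$, which suffices. For $q\ge1$, the bound $1/q\ge2-q$ gives the lower estimate $1.35+0.2375q>1.55$. ∎

**Proof of Theorem 4.2.** Define $p_n\in\mathcal P$ by
$$p_1=1+\lambda t,\qquad p_{n+1}=(1-a_n)m_np_n+a_n(1+\lambda t),$$
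and put $\bar q_n=\|p_n\|$. By (4.4), the vector $e_n=g_n-p_n(A)g^*$ satisfies $\|e_{n+1}\|\le(1-a_n)\|e_n\|$. Hence $e_n\to0$ and $q_n-\bar q_n\to0$. Note also that
$$p_{n+1}-m_np_n=\frac{a_n}{1-a_n}(1+\lambda t-p_{n+1})\ge0. \tag{4.7}$$

**Step 1: the residual stays away from zero.** Fix $\gamma\in(\nu(\{0\}),1)$. By (4.2) there is $n_0$ such that, for $n\ge n_0$,
$$\bar q_n^2\le\gamma\quad\Longrightarrow\quad\zeta_{n+1}\le\tfrac{1+\gamma}2\zeta_n.$$
Given $n\ge n_0$, let $j$ be the last index in $[n_0,n]$ with $\bar q_j^2>\gamma$, or $j=n_0$ if there is none. The steps after $j$ decay geometrically, so $\sum_{i=j}^{n-1}s_i\le C$. By (4.5) and (4.7), $p_n\ge e^{-CL}p_j$. Therefore
$$\int_{t>0}p_n^2\,d\nu\ge e^{-2CL}\min\Big\{\gamma-\nu(\{0\}),\int_{t>0}p_{n_0}^2\,d\nu\Big\}>0.$$
Thus $\bar q_n$ and $q_n$ are bounded away from zero, and (4.3) applies.

Since $p_n\le M$ and $\nu((0,t_0])\to0$ as $t_0\to0$, we also have $\int tp_n^2\,d\nu\ge c$. Using $m_n^2\le m_n\le1-\frac34s_nt$, we obtain
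$$\bar q_{n+1}^2\le\|m_np_n\|^2+M^2a_n\le\bar q_n^2-c\zeta_n+M^2a_n. \tag{4.8}$$

**Step 2: an energy inequality.** Put
$$V_n=\Psi(p_n)+\beta\mu\,\zeta_n/\bar q_n.$$
By (4.5) and (4.7), $1/\bar q_{n+1}\le e^{\tau_n/5}/\bar q_n\le(1+\tau_n/4)/\bar q_n$. Hence (4.2) gives
$$\frac{\zeta_{n+1}}{\bar q_{n+1}}\le\zeta_n\Big(\frac{\tau_n\bar q_n}4+\frac{\bar q_n}{1+3.4\,\tau_n\bar q_n^2}\Big)+o(\zeta_n).$$
Together with (4.1), Lemma 4.3(iii) and Lemma 4.4, this yields
$$\Psi(m_np_n)+\beta\mu\,\zeta_{n+1}/\bar q_{n+1}\le V_n+o(\zeta_n).$$
By (4.7), the convexity of $\Phi$ and the smoothness of $J$,
$$\Psi(p_{n+1})-\Psi(m_np_n)\le\frac{a_n}{1-a_n}\Psi'(p_{n+1})[1+\lambda t-p_{n+1}]+O(a_n^2).$$
Adding these estimates and using Lemma 4.3(ii), we get
$$V_{n+1}\le V_n-\frac{a_n\Phi(p_{n+1})}{1+M}+2\lambda a_n\log\bar q_{n+1}+o(a_n+\zeta_n). \tag{4.9}$$

**Step 3: the step size rule cancels the logarithm.** Put
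$$U_n=\lambda a_n\log(1/\zeta_n),\qquad U_n'=\lambda a_n\log(1/\zeta_{n+1}).$$
By (G3), $0\le U_{n+1}\le U_n'$. Since $\bar q_{n+1}-\bar q_n=O(a_n+\zeta_n)$, (4.3) gives
$$U_n'-U_n=-2\lambda a_n\log\bar q_{n+1}+o(a_n+\zeta_n). \tag{4.10}$$

To obtain decay of $U_n$ as well, we add a cross term. Let
$$k_n=\int(p_n-1)\,d\nu,\qquad\chi_n=\min\{U_n,1\},\qquad W_n=V_n+U_n-\eta k_n\chi_n,$$
where $0<\eta\le1/(2M)$. As $|k_n|\le M$, the function $U\mapsto U-\eta k_n\min\{U,1\}$ is increasing and lies between $U/2$ and $3U/2$. Replacing $U_{n+1}$ by $U_n'$ therefore gives
$$W_{n+1}-W_n\le(V_{n+1}-V_n)+(U_n'-U_n)+\eta|k_{n+1}||U_n'-U_n|-\eta\chi_n(k_{n+1}-k_n). \tag{4.11}$$

Both $|k_{n+1}|$ and $|\log\bar q_{n+1}|$ are at most $C\|p_{n+1}-1\|$. Hence
$$|k_{n+1}||U_n'-U_n|\le Ca_n\Phi(p_{n+1})+o(a_n+\zeta_n).$$
With $\bar t=\int t\,d\nu>0$, (4.7) gives $k_{n+1}-k_n=a_n(\lambda\bar t-k_{n+1})+O(\zeta_n+a_n^2)$. Moreover,
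$$\chi_n\zeta_n=O(a_n\sqrt{\zeta_n})=o(a_n+\zeta_n),\qquad\chi_nk_{n+1}\le\tfrac12\lambda\bar t\chi_n+C\Phi(p_{n+1}).$$
The last bound is Young's inequality if $\lambda>0$, and $\chi_n=0$ if $\lambda=0$.

Insert these estimates, (4.9) and (4.10) into (4.11), and fix $\eta$ small enough. Then
$$W_{n+1}\le W_n-ca_n\big(\Phi(p_{n+1})+\chi_n\big)+o(a_n+\zeta_n).$$
Since $\zeta_{n+1}\le C\zeta_n$ and $\chi_{n+1}\le\chi_n+Ca_n$, we also have
$$\min\{W_{n+1},1\}\le C\big(\Phi(p_{n+1})+\chi_n+\zeta_n+a_n\big).$$
Lemma 2.4, with $Z_n=\bar q_n^2$ and (4.8), now gives $W_n\to0$.

**Step 4: strong convergence.** It follows that $\zeta_n\to0$ and, by Lemma 4.3(i), that $\|p_n-1\|\to0$. Hence $g_n\to g^*$ and $h_n\to g^*$. By Lemma 2.3(ii),
$$\|x_n+\Lambda_ng^*\|=o(1+\Lambda_n).$$
On the other hand, $Ax_n=g_n+b\to-\lambda Ag^*$, and $Ag^*\ne0$ because $\nu(\{0\})<1$. Thus $|\Lambda_n-\lambda|=o(1+\Lambda_n)$. So $\Lambda_n\to\lambda$ and $x_n\to-\lambda g^*=x^*$. ∎

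For non-quadratic potentials our result is weaker. It needs faster decay of the weights, such as $a_n\sim1/(n\log n)$, and a condition on the run.

**Theorem 4.5.** *Assume (G1)–(G3) and $na_n\to0$. Suppose that $\varphi$ attains its minimum and that $\varphi+\rho\|\cdot\|$ has a unique minimizer $x^*$. If $\inf_n\|G(x_n)\|>0$, then $x_n\to x^*$ strongly.*

**Proof.** Let $G(\hat x)=0$ and $x_n'=x_n-s_nh_n$. Lemma 2.2 and (2.1) give
$$\|x_n'-\hat x\|^2\le\|x_n-\hat x\|^2-\tfrac{2s_n}L\|h_n\|^2.$$
Hence $Z_n=\|x_n-\hat x\|^2$ is bounded, $Z_{n+1}\le Z_n-c\zeta_n+Ca_n$, and (4.3) applies.

Write $g^*=G(x^*)$ and $x^*=-\lambda g^*$, with $\lambda=0$ if $\|g^*\|<\rho$. Put
$$D(x)=\varphi(x)-\varphi(x^*)-\langle g^*,x-x^*\rangle.$$
Let $u=\|h\|/\rho\le q$ and $X=\langle g,h\rangle/\rho^2\ge u^2$. By Lemma 2.2 and (4.2),
$$D(x_n')-D(x_n)+\tfrac12\beta\mu\rho^2(\zeta_{n+1}-\zeta_n)\le\beta\mu\rho^2\zeta_n\,\Gamma+o(\zeta_n),$$
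where
$$\Gamma=u-X+\frac{\tau u^2}{10}+\frac{X-\mu u^2}{2(1-\mu)(1+3.4\,\tau u^2)}-\frac12.$$
This expression decreases in $X$, so
$$\Gamma\le-\frac{(u-1)^2}2+\frac{\tau u^2}2\Big(\frac15-\frac{3.4u^2}{1+3.4\,\tau u^2}\Big)\le0.$$
Indeed, the bracket is negative for $u\ge\frac12$, and the first term dominates for $u\le\frac12$.

By the convexity of $D$,
$$D(x_{n+1})-D(x_n')\le-\frac{a_n}{1-a_n}\langle g_{n+1}-g^*,x_{n+1}\rangle\le\frac{a_n}{1-a_n}\big[\lambda\rho^2(q_{n+1}-1)-D(x_{n+1})\big].$$

By (4.3), $\log(1/\zeta_n)=O(n)$, so $U_n=\lambda a_n\log(1/\zeta_n)\to0$. The function $\pi(q)=(q-1)/(2\log q)$ extends to a smooth positive function on $(0,\infty)$, and $q_{n+1}-q_n=O(a_n+\zeta_n)$. Thus (4.3) and (G3) give
$$\pi(q_{n+1})U_{n+1}-\pi(q_n)U_n\le-\lambda a_n(q_{n+1}-1)+o(a_n+\zeta_n).$$
Consequently, $W_n=D(x_n)+\frac12\beta\mu\rho^2\zeta_n+\rho^2\pi(q_n)U_n$ satisfies
$$W_{n+1}\le W_n-a_nW_{n+1}+o(a_n+\zeta_n).$$
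Lemmas 2.4 and 2.2 give $\zeta_n\to0$ and $g_n,h_n\to g^*$.

If $\|g^*\|<\rho$, then $\sum\zeta_n<\infty$ and $x_n\to0=x^*$. Otherwise, Lemma 2.3(ii) shows that every subsequence has a further subsequence converging strongly to a point $\bar x=-\Lambda g^*$ with $\Lambda\ge0$ and $G(\bar x)=g^*$. This is a discrepancy point, so $\bar x=x^*$. ∎

If $G(0)\ne0$, Theorem 3.1 shows that the condition $\inf_n\|G(x_n)\|>0$ is also necessary for convergence.

## 5 Applications

Theorem 4.2 applies to an arbitrary bounded linear equation $Tu=b$ through the substitution $u=T^*x$. The constant $\varepsilon$ then encodes the noise level.

**Corollary 5.1.** *Let $T$ be a bounded linear operator from a Hilbert space into $\mathcal E$, with $\|T\|^2\le L$. Let $\operatorname{dist}(b,\operatorname{ran}T)<\rho<\|b\|$. Apply Algorithm 1 or 2 to $G(x)=TT^*x-b$ with $\varepsilon=\mu(1-\mu)\rho^2$, and assume (G1)–(G3). Along every infinite run, $T^*x_n$ converges strongly to*
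$$u_\rho=\arg\min\{\|u\|:\|Tu-b\|\le\rho\},$$
*the Tikhonov solution with residual exactly $\rho$. If $u^\dagger=T^*w$ and $\|Tu^\dagger-b\|\le\rho$, then $\|u_\rho-u^\dagger\|\le2\sqrt{\rho\|w\|}$.*

**Proof.** By Theorem 4.2, $T^*x_n\to\bar u=T^*x^*$, where $\|T\bar u-b\|=\rho$ and $\bar u+\lambda T^*(T\bar u-b)=0$ with $\lambda>0$. So $\bar u$ is the unique minimizer of $\lambda\|Tu-b\|^2+\|u\|^2$, and hence $\bar u=u_\rho$.

The error bound is the classical one [10]. Since $\|u_\rho\|\le\|u^\dagger\|$,
$$\|u_\rho-u^\dagger\|^2\le2\langle u^\dagger,u^\dagger-u_\rho\rangle=2\langle w,Tu^\dagger-Tu_\rho\rangle\le4\rho\|w\|.\qquad∎$$

Thus the iteration needs no early stopping on noisy data, even when $b\notin\operatorname{ran}T$.

## 6 Illustrative examples

**Example 6.1.** Let $\mathcal K=\mathcal E=\mathbb R$, $G(x)=x-10$, $L=\varepsilon=1$, $\sigma=\frac12$ and $\mu=\frac1{10}$. Then $\rho=\frac{10}3$. Take $x_1=0$, $\zeta_1=\frac14$, $\alpha_n=\frac1{n+1}$ and $\delta_n=\frac12$, with $\beta_n=\frac12$ in Algorithm 2.

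By (4.4), $0\le x_n<10$, so neither algorithm stops. By Theorem 4.2 both converge to $\frac{20}3$, whereas the solution is $10$. Hence Theorems 3.3 and 4.3 of [7] do not hold as stated. The experiments in [7] monitor $\|x_n-y_n\|$, which cannot detect this, since $\|x_n-y_n\|=\zeta_n\|g_n\|\to0$.

**Example 6.2 (monotonicity of the weights cannot be dropped).** Use Algorithm 1 with the data of Example 6.1, but choose $\alpha_n$ differently.

Suppose first that $\alpha_n=0$ from some state on. Then $q_{n+1}=(1-\mu\zeta_n(1-\zeta_n))q_n$ decreases to a limit $q_\infty$. If $q_\infty>0$, then $\sum\zeta_n<\infty$, and (4.3) forces $q_\infty\le1$. If $q_\infty=0$, then $\zeta_n\to0$ by (4.2). In both cases $\zeta_n\to0$ and $\lim x_n\ge\frac{20}3$.

By continuity, from any state, finitely many steps with small $\alpha_n\in(0,1/k)$ lead to $x_n>6$ with $\zeta_n$ as small as we wish. Follow them by $k^2$ steps with $\alpha_n=1/k$. Since $\zeta_{n+1}\le9\zeta_n$, we can arrange that these end with $x_n\le10e^{-k/2}+1/k$.

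Doing this for $k=2,3,\dots$ gives $\alpha_n\to0$ and $\sum\alpha_n=\infty$, but $\liminf x_n=0$ and $\limsup x_n\ge6$.

**Example 6.3 (the restriction on $\mu$ cannot be dropped).** Let $\mathcal K=\mathcal E=\mathbb R$, $G(x)=x-11\rho$, $L=1$ and $\mu=\frac34<\sigma<1$. Use Algorithm 1 with $\alpha_n=\frac1{n+1}$, $\delta_n=\frac12$ and $x_1=0$. We prove that $\{x_n\}$ diverges for all sufficiently small $\zeta_1$.

Here $q_n=11-x_n/\rho\in(0,11]$, and
$$q_{n+1}=(1-a)(1-s(1-\zeta))q+11a,\qquad Q_n=\frac{\zeta q^2(1-\zeta)(1+3\zeta)}{1+\frac43\zeta q^2(1+O(\zeta))}.$$
Put $r=\log q$ and $U=10a\log(1/\zeta)$, and let $\Delta$ denote the forward difference. For small $a,\zeta,|r|$,
$$\Delta r=10a-\tfrac34\zeta+O(a|r|+a^2+\zeta^2),\qquad\Delta\zeta=\zeta(q^2-1)+\tfrac23\zeta^2+O(\zeta^2|r|+\zeta^3).$$
Write $\simeq$ for equality up to $o(\zeta^2+\zeta r^2+ar^2+aU+a^{3/2})$ as $(a,\zeta,r)\to0$. The terms $a\zeta$ and $\zeta U$ are negligible, because they are $O(a\zeta^{3/4})$ and $a\zeta^{3/4}\le a^{1/16}(a^{3/2}+\zeta^2)$. Taylor expansion, with $a_{n+1}/a_n=1-2a+O(a^2)$, gives
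$$\begin{aligned}
\Delta\psi(q)&\simeq\tfrac34\zeta(1-q^2)+\tfrac9{16}\zeta^2+20ar-2ar^2,&\Delta U&\simeq-20ar-2aU,\\
\Delta(Ur)&\simeq10aU-20ar^2,&\Delta(r^3)&\simeq30ar^2-\tfrac94\zeta r^2,\\
\Delta(\zeta r)&\simeq2\zeta r^2-\tfrac34\zeta^2.
\end{aligned}$$
Hence $Y=\psi(q)+\frac34\zeta+U+\frac12(Ur+r^3)+\frac34\zeta r$ satisfies
$$\Delta Y\simeq\tfrac12\zeta^2+\tfrac38\zeta r^2+3ar^2+3aU.$$
For small $|r|$, the value $Y$ lies between $\frac12(r^2+\zeta+U)$ and $2(r^2+\zeta+U)$. Also, $\zeta^2/4\ge2a\zeta-4a^2$. So there are $n_0$ and a box $\mathcal B=\{|r|\le\eta,\ \zeta\le\eta\}$, with $\eta<1$, such that
$$Y_{n+1}\ge(1+a_n)Y_n-a_n^{3/2}\qquad\text{whenever }n\ge n_0\text{ and }(r_n,\zeta_n)\in\mathcal B. \tag{6.1}$$

We have $q_n\ge q_{n+1}-11a_n$ and $|q_{n+1}-q_n|\le11(a_n+\zeta_n)$. Moreover, $\zeta_{n+1}\ge c\zeta_n$ when $q_n\ge\frac12$. Thus, for large $n$, a state sufficiently close to $(0,0)$ has its predecessor in $\mathcal B$. After increasing $n_0$, there is therefore $c'>0$, independent of $\zeta_1$, such that $Y\ge c'$ at every entry into $\mathcal B$ after time $n_0$. Increase $n_0$ again so that $\sqrt{a_{n_0}}\le c'$.

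For small $\zeta_1$ we have $q_{n_0}>10$, so the state at time $n_0$ lies outside $\mathcal B$. Suppose that $\{x_n\}$ converges. Theorem 3.1 and (3.2) give $r_n\to0$, $\zeta_n\to0$ and $\log(1/\zeta_n)=o(n)$. Hence $Y_n\to0$. But (6.1) keeps $Y_n\ge c'$ after the last entry into $\mathcal B$, a contradiction.

## 7 Conclusion

For symmetric positive semidefinite linear problems with $\operatorname{dist}(b,\operatorname{ran}A)<\rho$, and under (G1)–(G3), the two schemes of [7] converge globally and strongly to the regularized solution selected by the discrepancy principle at level $\rho=\sqrt{\varepsilon/(\mu(1-\mu))}$. This makes them regularization methods that need no stopping rule. Convergence can fail for large $\mu$ or for non-monotone anchor weights.

We do not claim that the constant in (G2) is optimal. Convergence for non-symmetric operators or with active constraints remains open, as does the removal of the extra hypotheses of Theorem 4.5.
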